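# On the exact criterion for degeneracy of discrete graphical and deep learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete probability model is degenerate if nearly all of its mass falls on outcomes whose log-probability is close to the maximum, relative to the range of the log-probabilities. Kaplan, Nordman and Vardeman proved that a model for $N$ variables is degenerate whenever this range grows faster than $N$, a condition called S-instability. We replace $N$ by an effective sample size $N_*\le N$. The resulting weaker condition is sufficient for degeneracy in every everywhere-supported model. Our main result is that it is also necessary in every model with interactions of bounded order, with a nearly optimal quantitative bound and no restriction on the parameters. It is necessary as well for the visible distributions of Boltzmann machines and belief networks of any depth, provided that a norm of the visible weights is at most a constant multiple of the range. Neither hypothesis can be relaxed. For homogeneous models in these classes, such as exponential random graph models, S-instability itself is necessary unless the modal sets fill almost the whole sample space.

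*Keywords:* Degeneracy, Instability, Boltzmann machines, Random graphs, Hypercontractivity

## 1 Introduction

This paper asks exactly when a sequence of discrete probability models collapses onto its modes. Such degeneracy is a familiar obstacle in network modeling (Handcock, 2003; Rinaldo, Fienberg & Zhou, 2009). Schweinberger (2011) traced it, in exponential families, to statistics whose range is too large for the sample size. Kaplan, Nordman & Vardeman (2020), henceforth KNV, extended that explanation to general models, including those with hidden layers. These results give sufficient conditions. They leave open whether a stable model can be degenerate and, if so, how to recognize one.

We work in the framework of KNV. Let $\mathcal X$ be a fixed set of size $q\ge2$. For each $N$, let $X=(X_1,\dots,X_N)$ have a strictly positive probability mass function $P=P_N$ on $\mathcal X^N$. This is a *finite outcome everywhere supported* (FOES) model. Suppressing the index $N$, put

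$$
g(x)=\log\frac{\max_yP(y)}{P(x)},\qquad \mathrm{LREP}=\max_xg(x),\qquad \mathcal M_\epsilon=\{x:g(x)<\epsilon\,\mathrm{LREP}\}.
$$

Thus LREP is the log-ratio of extremal probabilities and $\mathcal M_\epsilon$ is the $\epsilon$-modal set. We exclude the uniform model, so that $\mathrm{LREP}>0$. The sequence is *S-unstable* if $\mathrm{LREP}/N\to\infty$, and we call it *degenerate* if $P(\mathcal M_\epsilon)\to1$ for every $0<\epsilon<1$. The main degeneracy theorem of KNV (their Theorem 2) says that S-unstable sequences are degenerate.

Section 2 describes the model classes. Section 3 weakens the hypothesis of the KNV theorem and proves that, in these classes, the weakened hypothesis is equivalent to degeneracy. Sufficiency is elementary, and the substance lies in necessity. Section 4 shows that the assumptions are sharp, and Section 5 draws consequences for model fitting. Proofs are collected in Appendix A.

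I know of no earlier converse of this generality. Detailed asymptotics are available for particular graph models, under related notions of degeneracy (Chatterjee & Diaconis, 2013; Mukherjee, 2020). Mean-field approximations cover models whose gradients have low complexity (Chatterjee & Dembo, 2016; Eldan, 2018). Closest in spirit, Harel, Mousset & Samotij (2022) explain upper tails of certain polynomials with nonnegative coefficients by fixing a small set of coordinates. No condition on signs or gradient complexity is imposed here.

The main new tool is Lemma A.3. It says that the mean of a bounded low-order function barely changes when a uniform input is altered by an arbitrary input-dependent rule that touches each coordinate with small probability. It is related in theme to the junta theorem of Dinur et al. (2007) and to questions on dense distributions raised by Guo et al. (2021) and Liu, Mutreja & Yuen (2024), but does not use those works.

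## 2 Examples

### 2.1 Exponential models of bounded order

A function on $\mathcal X^N$ has *order at most $d$* if it is a sum of functions, each depending on at most $d$ coordinates.

**Model Condition BO** (bounded order). There is a fixed $d$ such that $\log P_N$ has order at most $d$ for every $N$.

The number and size of the parameters are unrestricted. Independent variables have $d=1$. Ising and Potts models on arbitrary graphs have $d=2$, as do the joint distributions of restricted and deep Boltzmann machines. The random graph model with edge, 2-star and triangle counts has $d=3$.

### 2.2 Binary deep learning models

Let $\mathcal X=\{\pm1\}$. A *latent layer model* has the form

$$
P(x)\propto\sum_{h\in\{\pm1\}^m}w(h)\exp\{x\cdot\ell(h)\},\qquad \ell(h)=a+\Gamma h, \tag{1}
$$

where $a\in\mathbb R^N$, $\Gamma$ is a real $N\times m$ matrix, and $w\ge0$ is arbitrary but not identically zero. The choice $w(h)=e^{b\cdot h}$ gives the visible distribution of a restricted Boltzmann machine (RBM). Deep Boltzmann machines and logistic deep belief networks also have this form, since all deeper layers can be absorbed into $w$. These models need not satisfy BO. As in KNV, the visible weights are measured by

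$$
B=\max_h|\ell(h)|_1 ,
$$

and $\mathrm{LREP}\le2B$ always holds.

**Model Condition BW** (balanced weights). The models have the form (1), and $B=O(\mathrm{LREP})$.

Neither the width $m$ nor the depth is restricted. For an RBM with weight columns $\Gamma_j$, comparing the maximum of $\log P$ with its uniform average gives

$$
\mathrm{LREP}\ge B-2|b|_1-\sum_j|\Gamma_j|_2-m\log2 .
$$

So BW holds, for example, when the subtracted terms total at most $B/2$.

## 3 Main Results on Model Degeneracy

### 3.1 A criterion for degeneracy

Define the *modal gap*

$$
\gamma=\frac{\mathrm E\,g(X)}{\mathrm{LREP}}\in(0,1).
$$

Since $\epsilon P(\mathcal M_\epsilon^c)\le\gamma\le\epsilon+P(\mathcal M_\epsilon^c)$, a sequence is degenerate if and only if $\gamma\to0$.

A *cylinder* $\mathcal C\subset\mathcal X^N$ is obtained by fixing the coordinates in a set $S$, called its *core*. Write $\bar g(\mathcal C)$ for the unweighted average of $g$ over $\mathcal C$.

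**Definition 1.** The *effective sample size* of a FOES model is

$$
N_*=\min_{\mathcal C}\left\{|S|+\frac{\bar g(\mathcal C)}{\log q}\right\}.
$$

A sequence is *effectively unstable* if $\mathrm{LREP}/N_*\to\infty$.

Fixing all coordinates at a mode, or fixing none, shows that $0<N_*\le\min\{N,\mathrm{LREP}/\log q\}$. Hence S-instability implies effective instability. The latter means that one can fix $o(\mathrm{LREP})$ variables, choose the rest uniformly at random, and come within $o(\mathrm{LREP})$ of the largest log-probability.

The definition involves neither the normalizing constant nor expectations under $P$. For instance, if $P\propto e^f$ on $\{\pm1\}^N$ with $f$ multilinear, then

$$
N_*=\min_{z\in\{-1,0,1\}^N}\left\{|z|_1+\frac{\max_{x\in\{\pm1\}^N}f(x)-f(z)}{\log2}\right\}.
$$

### 3.2 Characterizations of degeneracy

The first result contains the KNV theorem, whose proof gives the tail bound below with $N$ in place of $N_*$.

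**Theorem 1.** *Every FOES model satisfies*

$$
P(\mathcal M_\epsilon^c)\le q^{N_*}e^{-\epsilon\,\mathrm{LREP}},\qquad \gamma\le\frac{N_*\log q}{\mathrm{LREP}}.
$$

*In particular, every effectively unstable sequence is degenerate.*

The main result is the converse.

**Theorem 2.** *Let $d\ge1$ and $0<\alpha<1$. There is a constant $C=C(d,q,\alpha)$ such that every FOES model with $\log P$ of order at most $d$ satisfies*

$$
\frac{\gamma}{\log q}\;\le\;\frac{N_*}{\mathrm{LREP}}\;\le\;\frac{C}{\{\log(1/\gamma)\}^{\alpha}}. \tag{2}
$$

*Consequently, under BO, a sequence is degenerate if and only if it is effectively unstable.*

The bounds do not depend on $N$ or on the parameters. Section 4.1 shows that the left side is attained up to a constant and that the right side fails for every $\alpha>1$. Hidden variables are handled by a separate argument.

**Theorem 3.** *There is an absolute constant $C$ such that every latent layer model satisfies*

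$$
N_*\le\frac{CB}{\{\log(1/\gamma)\}^{1/2}}.
$$

*Consequently, under BW, a sequence is degenerate if and only if it is effectively unstable.*

Call a model *homogeneous* if it is invariant under a group of permutations acting transitively on the $N$ coordinates. Examples are graph models built from subgraph counts and translation-invariant models on tori. For these, the original KNV condition is already the exact one.

**Corollary 1.** *Let $P_N$ be a sequence of homogeneous models.*

1. *Assume BO or BW, and assume $\limsup_N|\mathcal M_\epsilon|/q^N<1$ for some $\epsilon$. Then the sequence is degenerate if and only if it is S-unstable.*
2. *Assume BO, and let $P_N^-\propto1/P_N$ be the model with all natural parameters reversed in sign. Then $P_N$ and $P_N^-$ are both degenerate if and only if $P_N$ is S-unstable.*

**Remark 1.** The assumption on $\mathcal M_\epsilon$ excludes models that are degenerate only because almost every outcome is modal. An example is $P(x)\propto\exp\{-(\sum_ix_i)^2/N\}$ on $\{\pm1\}^N$, where $\mathrm{LREP}\sim N$ and $N_*\le1/\log2$.

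**Remark 2.** The sensitivity conclusion of KNV also extends. Let $\Delta_N$ be the largest log-probability ratio between outcomes that differ in one coordinate. Resetting the core coordinates one at a time gives $\bar g(\mathcal X^N)\le\bar g(\mathcal C)+|S|\Delta_N$, and hence $\bar g(\mathcal X^N)\le N_*\max\{\Delta_N,\log q\}$. So an effectively unstable FOES sequence with $\limsup|\mathcal M_\epsilon|/q^N<1$ has $\Delta_N\to\infty$.

## 4 Illustrations

### 4.1 Independent variables

For $P(x)\propto\exp(\sum_i\theta_ix_i)$ on $\{\pm1\}^N$,

$$
\mathrm{LREP}=2\sum_i|\theta_i|,\qquad N_*=\sum_i\min\left\{1,\frac{|\theta_i|}{\log2}\right\},\qquad \mathrm E\,g(X)=\sum_i\frac{2|\theta_i|}{1+e^{2|\theta_i|}}.
$$

If $\lfloor\sqrt N\rfloor$ parameters equal $\log N$ and the rest vanish, the sequence is effectively unstable although $\mathrm{LREP}/N\to0$. Theorem 1 is therefore strictly stronger than the KNV theorem.

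If $\theta_1\ge1$ is arbitrary and all other parameters equal 1, then $\gamma\asymp N_*/\mathrm{LREP}$. This matches the left side of (2).

If all parameters equal $\theta$ and $\theta\to\infty$, then $N_*/\mathrm{LREP}=1/(2\theta)\sim1/\log(1/\gamma)$. Thus the exponent in (2) cannot exceed 1.

### 4.2 Growing order and unbalanced weights

The equivalences fail as soon as $d$ or $B/\mathrm{LREP}$ is allowed to grow, however slowly. Let $k(x)$ count the coordinates of $x\in\{\pm1\}^N$ equal to $-1$.

**Proposition 1.** *Let $d_N\to\infty$ be integers and let $\lambda_N\to\infty$. Consider*

$$
\text{(a) }\ P(x)\propto\exp\left[2N\{1-k(x)/N\}^{d_N}\right],\qquad\text{(b) }\ P(x)\propto1+\exp\{N-2\lambda_Nk(x)\}.
$$

*In (a), $\log P$ has order at most $d_N$. Model (b) is an RBM with one hidden unit and $B/\mathrm{LREP}\sim\lambda_N$. Both sequences are homogeneous and degenerate, with $|\mathcal M_{1/4}|/2^N\to0$. Neither is effectively unstable.*

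## 5 Statistical Consequences of the Criterion

Shrinking the parameters is a natural response to degeneracy. The next result shows that shrinkage by a constant factor never removes it under BO, where $P^c$ corresponds to multiplying the natural parameters by $c$. Adding terms of smaller order does not remove it either.

**Corollary 2.** *Let $P_N$ be degenerate and satisfy BO or BW. Let $Q_N\propto P_N^{c_N}e^{r_N}$, where $\inf_Nc_N>0$ and $r_N$ is any function with $\max|r_N|=o(c_N\mathrm{LREP})$. Then $Q_N$ is degenerate.*

KNV recommend parameter constraints and centered parameterizations that keep $\mathrm{LREP}/N$ bounded. Corollary 1(1) proves that this prevents degeneracy in homogeneous graph models based on a fixed set of subgraph counts, apart from the situation of Remark 1. For inhomogeneous models, the first example in Section 4.1 shows that it does not. There the quantity to control is $\mathrm{LREP}/N_*$.

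## 6 Concluding Remarks

Under BO or BW, degeneracy has a single cause: a core of variables, small compared with LREP, whose values already bring the log-probability close to its maximum. Two quantitative questions remain open. I do not know whether (2) holds at the endpoint $\alpha=1$, or whether the exponent $1/2$ in Theorem 3 can be raised towards 1. No attempt has been made to optimize the dependence on $d$.

## Appendix A. Proofs of the degeneracy results

Write $R=\mathrm{LREP}$, and let $x^{i\to a}$ be $x$ with coordinate $i$ set to $a$. Let $\tau_i(x)$ be the total variation distance between the uniform law on $\mathcal X$ and the conditional law of $X_i$ given $X_j=x_j$ for all $j\ne i$. Constants $C$ depend only on $d,q,\alpha$ and may change between occurrences.

**Proof of Theorem 1.** For any cylinder, Jensen's inequality gives

$$
\frac1{\max P}=\sum_xe^{-g(x)}\ge q^{N-|S|}e^{-\bar g(\mathcal C)}.
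$$

Hence $\max P\le q^{N_*-N}$. Each outcome outside $\mathcal M_\epsilon$ has probability at most $e^{-\epsilon R}\max P$, which proves the first bound. The entropy of $P$ is at most $N\log q$, so $\mathrm E\,g(X)=\log\max P-\mathrm E\log P(X)\le N_*\log q$. ∎

### A.1 Four lemmas

The first lemma is a sequential coupling in the style of Marton (1996).

**Lemma A.1.** *For each cylinder $\mathcal C$ there is a pair $(X',Y)$ such that $X'$ has law $P(\cdot\mid\mathcal C)$, $Y$ is uniform on $\mathcal C$, and*

$$
\Pr(X_i'\ne Y_i)=\mathrm E[\tau_i(X)\mid X\in\mathcal C]\qquad(i\notin S).
$$

*Proof.* Start from a draw from $P(\cdot\mid\mathcal C)$ and update each coordinate outside $S$ once, in a fixed order. At coordinate $i$, draw the new value together with $Y_i$ from a maximal coupling of the current full conditional law and the uniform law. Each update preserves $P(\cdot\mid\mathcal C)$, and $Y_i$ is uniform given the past. Let $X'$ be the final state, and put $Y=X'$ on $S$. ∎

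Next is hypercontractivity for erasures; see Nair & Wang (2016) for the binary case. We include a proof of the qualitative form needed here.

**Lemma A.2.** *Let $1<p\le2\le r$. There is $\rho=\rho(q,p,r)\in(0,1)$ with the following property for all $N$. Let $W$ be uniform on $\mathcal X^N$, and form $\widetilde W$ by independently replacing each coordinate by a symbol $*$ with probability $1-\rho$. Then*

$$
\big\|\mathrm E[\varphi(\widetilde W)\mid W]\big\|_r\le\|\varphi(\widetilde W)\|_p\qquad\text{for all }\varphi\ge0 .
$$

*Proof.* Since $p\le r$, the inequality tensorizes by Minkowski's inequality. So take $N=1$ and normalize $\mathrm E\varphi=1$. Let $D=\max_{a\in\mathcal X}|\varphi(a)-1|$. Each $a$ has probability $\rho/q$, so $\rho D\le q$.

We have $\mathrm E[\varphi\mid W]=1+V$, where $V=\rho\{\varphi(W)-\mathrm E\varphi(W)\}$ is centered and $|V|\le2\rho D\le2q$. Taylor's theorem gives

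$$
\mathrm E(1+V)^r\le1+C_{q,r}\rho^2D^2\le1+C_{q,r}\,q\rho^p\min\{D^2,D^p\}.
$$

For $u\ge0$ we have $u^p-1-p(u-1)\ge c_p\min\{|u-1|^2,|u-1|^p\}$ with $c_p>0$. Therefore

$$
\mathrm E\varphi^p\ge1+c_p(\rho/q)\min\{D^2,D^p\}.
$$

As $p>1$, a small enough $\rho$ ensures $\mathrm E(1+V)^r\le\mathrm E\varphi^p$. Since $\mathrm E\varphi^p\ge1$ and $r\ge p$, the claim follows. ∎

Let $\mathcal F_d$ be the class of functions $F(y,z)$ on $\mathcal X^N\times\mathbb C^n$ that are polynomials of degree at most $d$ in $z$, with coefficients of order at most $d$ in $y$. Put $\|F\|=\sup\{|F(y,z)|:y\in\mathcal X^N,\ |z|_\infty\le1\}$. This norm is controlled by real arguments:

$$
\|F\|\le C\sup\{|F(y,z)|:y\in\mathcal X^N,\ z\in[0,1/q]^n\}. \tag{3}
$$

To see this, let $c$ be the center of the real cube and write $z=c+u+\mathrm iv$, with $u,v$ real, $|u|_\infty\le2$ and $|v|_\infty\le1$. The polynomial $(s,t)\mapsto F(y,c+su+tv)$ has degree at most $d$. It is bounded by the supremum in (3) for real $|s|,|t|\le1/(6q)$. Interpolation then bounds its value at $(1,\mathrm i)$.

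**Lemma A.3.** *Let $0<\alpha<1$, $0<\eta\le1$ and $F\in\mathcal F_d$. Let $Y$ be uniform on $\mathcal X^N$. Let $Z\in\{0,1\}^n$ have any joint law with $Y$ such that $\Pr(Z_j=1)\le\eta$ for all $j$. Then*

$$
|\mathrm EF(Y,Z)-\mathrm EF(Y,0)|\le C\|F\|\eta^\alpha,
$$

*where $C$ does not depend on $N$ or $n$.*

*Proof.* Fix $n$. Let $\Phi(\eta)$ be the supremum of the left side over all $N\ge0$, all $F$ with $\|F\|\le1$, and all admissible $(Y,Z)$. Clearly $\Phi(\eta)\le\min\{2,2n\eta\}$. We shall prove

$$
\Phi(\eta)\le C_0\eta^\alpha+C_0\Phi(\eta^2), \tag{4}
$$

with $C_0=C_0(d,q,\alpha)$. This suffices. For $\eta\le1/2$, iterate (4). The remainder after $k$ steps is at most $2nC_0^k\eta^{2^k}\to0$, so

$$
\Phi(\eta)\le\eta^\alpha\sum_{k\ge0}C_0^{k+1}2^{-\alpha(2^k-1)}=C\eta^\alpha .
$$

For $\eta>1/2$, use $\Phi\le2$.

The plan for (4) is to superpose many copies of $Z$ on one input, after trimming their overlaps. Put $\beta=(1+\alpha)/2$, $K=\lceil3/(\beta-\alpha)\rceil$ and $L=\lceil\eta^{-\alpha}\rceil$. Take $\rho$ from Lemma A.2 with $p=1/\beta$ and $r=K+1$.

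*Step 1: copies with a common input.* Let $J$ contain each index in $\{1,\dots,N\}$ independently with probability $\rho$, independently of $(Y,Z)$. Put $\xi=(J,Y,Z)$. Let $W$ agree with $Y$ on $J$ and have fresh uniform coordinates elsewhere. Then $W$ is uniform and independent of $J$.

For a set $A$ of values of $\xi$, write $u_A(W)=\Pr(\xi\in A\mid W)$ and $\varphi=\Pr(\xi\in A\mid J,W_J)$. The coordinates of $W$ outside $J$ are fresh, so $u_A(W)=\mathrm E[\varphi\mid W]$. Also $\mathrm E\varphi^p\le\mathrm E\varphi=\Pr(\xi\in A)$. Lemma A.2 gives

$$
\mathrm E\,u_A(W)^{K+1}\le\Pr(\xi\in A)^{\beta(K+1)}. \tag{5}
$$

Given $W$, draw $\xi_l=(J_l,Y_l,Z_l)$, $l=1,\dots,L$, independently from the conditional law of $\xi$. Each $(W,\xi_l)$ has the law of $(W,\xi)$.

*Step 2: trimming.* Fix $j\le n$, and let $A_j$ be the finite set of values of $\xi$ that have positive probability and satisfy $Z_j=1$. For nonempty $A\subset A_j$, (5) gives

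$$
\mathrm E[u_A(W)^K\mid\xi\in A]=\frac{\mathrm E\,u_A(W)^{K+1}}{\Pr(\xi\in A)}\le\eta^{\beta(K+1)-1}.
$$

So the same bound holds conditionally on $\xi=e$ for some $e\in A$. Starting with $A=A_j$, repeatedly remove such an element and give it the lowest unused rank. This is the smallest-last ordering device of Matula & Beck (1983). If $A_j(e)$ is the set of elements ranked at or above $e$, then

$$
\mathrm E[u_{A_j(e)}(W)^K\mid\xi=e]\le\eta^{\beta(K+1)-1}\qquad\text{for every }e\in A_j .
$$

Set $Z'_{lj}=1$ if $\xi_l\in A_j$ and at least $K$ other indices $l'$ have $\xi_{l'}\in A_j(\xi_l)$. Otherwise set $Z'_{lj}=0$. Conditional independence given $W$ and a union bound yield

$$
\Pr(Z'_{lj}=1\mid\xi_l)\le(L-1)^K\eta^{\beta(K+1)-1}\le\eta^{(\beta-\alpha)K-1}\le\eta^2. \tag{6}
$$

The trimmed vectors $V_l=Z_l-Z_l'$ lie in $\{0,1\}^n$ and satisfy

$$
\sum_{l=1}^LV_{lj}\le K\qquad\text{for every }j. \tag{7}
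$$

Indeed, if $K+1$ indices had $V_{lj}=1$, one of lowest rank among them would have been trimmed.

*Step 3: undoing the noise.* Let $\mathrm E_i$ average over $y_i$, and put $T_t=\prod_i\{tI+(1-t)\mathrm E_i\}$ for real $t$. These operators preserve $\mathcal F_d$ and satisfy $T_sT_t=T_{st}$. If $\|F\|\le1$, then $T_tF(y,z)$ is a polynomial of degree at most $d$ in $t$, bounded by 1 for $t\in[0,1]$ and $|z|_\infty\le1$. By interpolation,

$$
G(y,z)=T_{1/\rho}F(y,z)-T_{1/\rho}F(y,0)
$$

satisfies $\|G\|\le C$. Since $\mathrm E[G(W,Z)\mid Y,Z]=T_\rho G(Y,Z)$,

$$
\mathrm EF(Y,Z)-\mathrm EF(Y,0)=\mathrm EG(W,Z_1). \tag{8}
$$

Write $G=\sum_{s=1}^dG_s$, with $G_s$ homogeneous of degree $s$ in $z$. Cauchy's estimate gives $\|G_s\|\le C$.

*Step 4: the trimmed part.* We average over roots of unity, as in Aron & Globevnik (1989). Let $\omega_1,\dots,\omega_L$ be independent uniform $s$th roots of unity. A product $\omega_{l_1}\cdots\omega_{l_s}$ has mean zero unless all indices agree, in which case it equals 1. Hence

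$$
\sum_lG_s(W,V_l)=\mathrm E_\omega G_s\Big(W,\sum_l\omega_lV_l\Big).
$$

By (7), the right side has modulus at most $CK^s$. The pairs $(W,V_l)$ are identically distributed, so

$$
|\mathrm EG(W,V_1)|\le CdK^d/L\le C\eta^\alpha. \tag{9}
$$

*Step 5: the discarded part.* Condition on $\xi_1$. Then $Z_1$ and $W_{J_1}$ are fixed, while $W_{J_1^c}$ is uniform. The function

$$
F'(w,z')=G\big((W_{J_1},w),\,Z_1-z'\big)
$$

belongs to $\mathcal F_d$, with the same $n$, and $\|F'\|\le\sum_s2^s\|G_s\|\le C$. By (6), the pair $(W_{J_1^c},Z_1')$ is conditionally admissible for the parameter $\eta^2$. Therefore

$$
\big|\mathrm E[G(W,V_1)-G(W,Z_1)\mid\xi_1]\big|\le C\,\Phi(\eta^2).
$$

Together with (8) and (9), this proves (4). ∎

Define $\delta_i(x)=\max_ag(x^{i\to a})-\min_ag(x^{i\to a})$, which does not depend on $x_i$. The first bound in the next lemma is a known consequence of Markov's polynomial inequality (cf. Filmus et al., 2016).

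**Lemma A.4.** *If $g$ has order at most $d$, then*

$$
\sum_i\delta_i(x)\le2d^2R\quad\text{for all }x,\qquad \sum_i\mathrm E\big[\delta_i(X)e^{-\delta_i(X)}\big]\le2qd^2R\sqrt\gamma .
$$

*Proof.* Fix $x$ and $x'$. Let $\phi(t)$ be the mean of $g$ after each $x_i$ is independently replaced by $x_i'$ with probability $t$. This is a polynomial of degree at most $d$ that maps $[0,1]$ into $[0,R]$. Markov's inequality states that $\max_{[0,1]}|\psi'|\le2d^2\max_{[0,1]}|\psi|$ for polynomials $\psi$ of degree at most $d$. Applied to $\phi-R/2$ and then to $\phi'$, it gives $|\phi'|\le d^2R$ and $|\phi''|\le2d^4R$.

Now $\phi'(0)=\sum_i\{g(x^{i\to x_i'})-g(x)\}$. Choosing each $x_i'$ first to maximize and then to minimize its summand proves the first bound.

For the minimizing choice, put $D=-\phi'(0)\in[0,d^2R]$. Then $0\le\phi(t)\le g(x)-tD+d^4Rt^2$. Taking $t=D/(2d^4R)$ gives

$$
\sum_i\{g(x)-\min_ag(x^{i\to a})\}\le2d^2\sqrt{Rg(x)}.
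$$

Given the other coordinates, every value of $X_i$ has probability at least $e^{-\delta_i}/q$. At the value maximizing $g$, the $i$th summand equals $\delta_i$. Take expectations and use $\mathrm E\sqrt{g(X)}\le\sqrt{\gamma R}$. ∎

### A.2 Proofs of the converse theorems

**Proof of Theorem 2.** The left inequality is Theorem 1. Put $\Lambda=\frac14\log(1/\gamma)$. If $\Lambda<1$, the right inequality follows from $N_*\le R/\log q$. So assume $\Lambda\ge1$.

Let $\sigma_i=\min\{\delta_i,1\}$, so that $\tau_i\le1-e^{-\delta_i}\le\sigma_i$. Call a cylinder *$\eta$-free* if $\mathrm E[\sigma_i(X)\mid\mathcal C]\le\eta$ for every $i\notin S$.

*Step 1: free cylinders.* We claim that an $\eta$-free cylinder satisfies

$$
\bar g(\mathcal C)\le\mathrm E[g(X)\mid\mathcal C]+C\eta^\alpha R, \tag{10}
$$

$$
\mathrm E\Big[\sum_{i\notin S}\delta_i(X)\mathbb I\{\delta_i(X)>\Lambda\}\,\Big|\,\mathcal C\Big]\le C\eta^\alpha R. \tag{11}
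$$

Take $(X',Y)$ from Lemma A.1 and put $Z_{ia}=\mathbb I\{X_i'=a\ne Y_i\}$ for $i\notin S$ and $a\in\mathcal X$. Each $Z_{ia}$ has mean at most $\eta$.

For $y\in\mathcal C$ and $z_{ia}\ge0$ with $\sum_az_{ia}\le1$, form a random outcome $y^z$ as follows. Independently for each $i\notin S$, overwrite $y_i$ by $a$ with probability $z_{ia}$, and otherwise keep it. Then $Y^0=Y$ and $Y^Z=X'$. As a function of the free coordinates of $y$ and of $z$, the mean $F_1(y,z)=\mathrm Eg(y^z)$ extends to a member of $\mathcal F_d$. By (3), $\|F_1\|\le CR$, and Lemma A.3 gives (10).

For (11), consider

$$
F_2(y,(z,v))=\sum_{i\notin S}\sum_{a,b\in\mathcal X}v_{iab}\,\mathrm E\big[g((y^z)^{i\to a})-g((y^z)^{i\to b})\big]\in\mathcal F_{d+1}.
$$

Lemma A.4 bounds $|F_2|$ by $2qd^2R$ when all entries of $(z,v)$ lie in $[0,1/q]$. Thus $\|F_2\|\le CR$.

Whenever $\delta_i(X')>\Lambda$, set $V_{iab}=1$ for one pair $(a,b)$ attaining the maximum and minimum that define $\delta_i(X')$. Set all other entries of $V$ to zero. Since $\Lambda\ge1$, each entry has mean at most $\mathrm E[\sigma_i(X)\mid\mathcal C]\le\eta$. Now $F_2(Y,0)=0$, and the mean of $F_2(Y,(Z,V))$ is the left side of (11). Lemma A.3 gives (11).

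*Step 2: partitions.* For a partition $\Pi$ of $\mathcal X^N$ into cylinders, let $S(x)$ be the core of the cell containing $x$. Put

$$
s(\Pi)=\mathrm E|S(X)|,\qquad U(\Pi)=\mathrm E\sum_{i\notin S(X)}\sigma_i(X).
$$

We have $\sigma_i\le e^\Lambda\delta_ie^{-\delta_i}+\Lambda^{-1}\delta_i\mathbb I\{\delta_i>\Lambda\}$ and $\sqrt\gamma=e^{-2\Lambda}$. Suppose that every cell is $\eta$-free, with $1/(2\Lambda)\le\eta\le1$. Then Lemma A.4 and (11) give

$$
U(\Pi)\le Ce^{-\Lambda}R+C\eta^\alpha R/\Lambda\le C\eta^\alpha R/\Lambda. \tag{12}
$$

Any partition $\Pi$ can be refined to a partition $\Pi'$ into $\eta'$-free cells with

$$
s(\Pi')\le s(\Pi)+U(\Pi)/\eta'. \tag{13}
$$

To do so, repeatedly split a cell $\mathcal C$ that is not $\eta'$-free on an offending coordinate, much as in the density-restoring arguments of Göös et al. (2016). Each split raises $s$ by $P(\mathcal C)$ and lowers $U$ by more than $\eta'P(\mathcal C)$. The process is finite, and (13) follows.

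*Step 3: refinement by scales.* The trivial partition $\Pi_0$ is 1-free. Choose $k_0\ge0$ with $\Lambda\le2^{k_0}<2\Lambda$. For $k<k_0$, refine $\Pi_k$ to a partition $\Pi_{k+1}$ into $2^{-k-1}$-free cells. By (12) and (13),

$$
s(\Pi_{k_0})\le\frac{CR}{\Lambda}\sum_{k<k_0}2^{k(1-\alpha)}\le CR\Lambda^{-\alpha}.
$$

Average the quantity in Definition 1 over the cells of $\Pi_{k_0}$, with weights $P(\mathcal C)$. By (10),

$$
N_*\le s(\Pi_{k_0})+\frac{\gamma R+C2^{-k_0\alpha}R}{\log q}\le CR\Lambda^{-\alpha}.
$$

This proves (2). The equivalence follows because degeneracy means $\gamma\to0$. ∎

**Proof of Theorem 3.** Let $(X,H)$ have joint law proportional to $w(h)e^{x\cdot\ell(h)}$. For all $x$ and $y$,

$$
\frac{P(y)}{P(x)}=\mathrm E\big[e^{(y-x)\cdot\ell(H)}\mid X=x\big]. \tag{14}
$$

Hence $|g(x)-g(y)|\le\max_h|(x-y)\cdot\ell(h)|$, and in particular $R\le2B$. Put $\Lambda=\frac18\log(1/\gamma)$. Since $N_*\le2B/\log2$, we may assume $\Lambda\ge1$.

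*Step 1: the full conditionals are nearly uniform.* We show that, for any fixed set $S$,

$$
\sum_{i\notin S}\mathrm E\tau_i(X)\le2Be^{-2\Lambda}+\max_h\#\{i\notin S:|\ell_i(h)|>\Lambda\}. \tag{15}
$$

Let $x^i$ be $x$ with coordinate $i$ flipped. Put $A(x)=\{i\notin S:P(x^i)>P(x)\}$, $u_i=e^{-2X_i\ell_i(H)}-1$ and $s=\sqrt\gamma\le1/2$.

Flip each coordinate in $A(x)$ independently with probability $s$, and average (14) over the resulting $y$. This gives

$$
e^{g(x)}\ge\mathrm E\Big[\prod_{i\in A(x)}(1+su_i)\,\Big|\,X=x\Big].
$$

Apply Jensen's inequality and the bound $\log(1+v)\ge v-\min\{v^2,|v|\}$, valid for $v\ge-1/2$. By (14), $\mathrm E[u_i\mid X=x]=P(x^i)/P(x)-1$. Also $\sum_x\{P(x^i)-P(x)\}_+=2\mathrm E\tau_i(X)$. Averaging over $x$ therefore yields

$$
2s\sum_{i\notin S}\mathrm E\tau_i(X)\le\gamma R+\sum_{i\notin S}\mathrm E\min\{s^2u_i^2,\,s|u_i|\}.
$$

Given $H$, direct calculation gives $\mathrm E|u_i|=2\tanh|\ell_i|$ and $\mathrm Eu_i^2=4\sinh^2\ell_i$. So the $i$th term on the right has conditional mean at most $2s^2|\ell_i|e^{2\Lambda}$ if $|\ell_i|\le\Lambda$, and at most $2s$ otherwise. Divide by $2s$, and use $R\le2B$, $\sum_i|\ell_i|\le B$ and $s=e^{-4\Lambda}$. This proves (15).

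*Step 2: choice of the core.* We use the factorization form of Grothendieck's theorem (Pisier, 2012, Section 2). If a real matrix $M$ satisfies $|x^TMz|\le B$ for all sign vectors $x,z$, then there are probability vectors $p,p'$ such that, for all real $v,z$,

$$
|v^TMz|\le2B\Big(\sum_ip_iv_i^2\Big)^{1/2}\Big(\sum_jp_j'z_j^2\Big)^{1/2}.
$$

The matrix $M=[a,\Gamma]$ satisfies the hypothesis. Taking $z=(1,h)$ gives

$$
|v\cdot\ell(h)|\le2B\Big(\sum_ip_iv_i^2\Big)^{1/2}\qquad\text{for all }v,h. \tag{16}
$$

Put $k=B/\sqrt\Lambda$ and $S=\{i:p_i>1/k\}$, so that $|S|\le k$. Taking $v_i=\ell_i(h)\mathbb I\{i\notin S\}$ in (16) shows that $\sum_{i\notin S}\ell_i(h)^2\le4B^2/k$. Then (15) gives

$$
\sum_{i\notin S}\mathrm E\tau_i(X)\le2Be^{-2\Lambda}+\frac{4B^2}{k\Lambda^2}\le6B\Lambda^{-3/2}.
$$

*Step 3: coupling.* Draw a cylinder $\mathcal C$ with core $S$ with probability $P(\mathcal C)$, and then draw $(X',Y)$ as in Lemma A.1. By (14), (16) and Jensen's inequality,

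$$
\mathrm E|g(X')-g(Y)|\le4B\Big(\sum_{i\notin S}p_i\,\mathrm E\tau_i(X)\Big)^{1/2}. \tag{17}
$$

Since $p_i\le1/k$ outside $S$, this is at most $10B/\sqrt\Lambda$. Also $X'$ has law $P$, and $\mathrm Eg(Y)$ is the weighted average of the values $\bar g(\mathcal C)$. Hence

$$
N_*\le k+\frac{\gamma R+10B/\sqrt\Lambda}{\log2}\le\frac{CB}{\sqrt\Lambda}.
$$

Under BW, $\gamma\to0$ now implies $N_*=o(R)$. The other direction is Theorem 1. ∎

### A.3 Remaining proofs

**Proof of Corollary 1.** S-instability implies degeneracy by Theorem 1, and $P$ and $P^-$ have the same LREP. Conversely, suppose that $P_N$ is degenerate but $R=O(N)$ along a subsequence. We show that $\bar g(\mathcal X^N)=o(R)$ along that subsequence.

Under BO, (12) for the trivial partition gives $\sum_i\mathrm E\sigma_i(X)=o(R)=o(N)$. By homogeneity the summands are equal. So $\mathcal X^N$ is $\eta$-free with $\eta\to0$, and (10) gives the claim.

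Under BW, (15) with $S=\emptyset$ gives $\sum_i\mathrm E\tau_i(X)\le2Be^{-2\Lambda}+B/\Lambda=o(N)$. Again the summands are equal. Inequality (17) holds for any $S$, and with $S=\emptyset$ it gives $\bar g(\mathcal X^N)\le\gamma R+o(B)=o(R)$.

It follows that $|\mathcal M_\epsilon|/q^N\to1$ along the subsequence for every $\epsilon$, which proves part 1. For part 2, the function $g$ belonging to $P^-$ is $R-g$. The uniform averages of $g$ and $R-g$ cannot both be $o(R)$. ∎

**Proof of Corollary 2.** Write $c=c_N$ and $r=\max|r_N|$. The model $Q$ satisfies $g_Q\le cg+2r$ and $\mathrm{LREP}(Q)\ge cR-2r$. Hence $N_*(Q)\le\max\{1,c\}N_*+2r/\log q$. Theorem 2 or 3 gives $N_*=o(R)$. So $Q_N$ is effectively unstable, and Theorem 1 applies. ∎

**Proof of Proposition 1.** In (a), $R=2N$. Outcomes with $k(x)\ge N/\sqrt{d_N}$ have $g\ge N$. As $P(x)\le e^{-g(x)}$, their total probability is at most $(2/e)^N$. There are $e^{o(N)}$ other outcomes, and those outside $\mathcal M_\epsilon$ have total probability at most $e^{o(N)-2\epsilon N}$. Thus (a) is degenerate.

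In (b), with $\lambda=\lambda_N$,

$$
P(x)\propto\sum_{h=\pm1}\exp\Big\{\tfrac12(1+h)\Big(N-\lambda N+\lambda\sum_ix_i\Big)\Big\}.
$$

This is an RBM with $B=\lambda N$ and $R=N+o(1)$. It is a mixture of the uniform law, with weight at most $(2/e)^N$, and a product law under which $\mathrm Ek(X)\le Ne^{-2\lambda}$. Since $g\le2\lambda k$,

$$
\mathrm Eg(X)\le(2/e)^NR+2\lambda e^{-2\lambda}N=o(R).
$$

Thus (b) is degenerate.

In both models, for large $N$, we have $g(x)\ge N-1$ whenever $k(x)\ge N/8$. This event occupies a fraction $1-o(1)$ of every cylinder with $|S|\le N/2$, uniformly over such cylinders. Hence $|\mathcal M_{1/4}|/2^N\to0$, and $N_*\ge N/2$ for large $N$. So $R/N_*$ is bounded. ∎
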